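# Bootstrap Coverage in Similarity Scoring: An Elementary Proof for Performance & Fairness Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conti & Clémençon (2024) build confidence intervals for the ROC curve of a similarity scoring function with a recentered bootstrap. Their main theorem says that these intervals have asymptotically nominal coverage. We give a short, self-contained proof. Coverage depends only on how many replicates fall on each side of the true value, so it suffices to expand one replicate around that value. Two second-moment bounds and monotonicity give the expansion. The only limit theorems used are the law of large numbers and the central limit theorem for bounded independent summands. We assume that the curve has a derivative at the operating point and that the asymptotic variance is positive. Both conditions are implicit in the original argument, and we show that the statement is false if either is deleted.

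## 1 Introduction

Face Recognition systems are compared through their false rejection rate (FRR) at a prescribed false acceptance rate (FAR), that is, through a point of their ROC curve. This point is estimated from all pairs of images in a test set. Its uncertainty is awkward to analyze, because pairs sharing an image are dependent and the acceptance threshold is estimated from the same data. Conti & Clémençon (2024), hereafter CC, resample the images of each identity and recenter the replicates. Their Theorem 1 states that the resulting interval is asymptotically exact. This article proves that theorem from first principles.

**Related works.** The only proof of the theorem that we know is the one in Appendices D.5–D.6 of CC. It has five stages:

1. a central limit theorem (CLT) for generalized $U$-statistics;
2. its bootstrap version, after Bickel & Freedman (1981);
3. a CLT for the empirical ROC curve, by quantile linearization;
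4. the bootstrap version of that CLT;
5. the passage to Monte Carlo quantiles.

The first two stages are cited and the others are outlined. A standard way to complete stages 3 and 4 combines the bootstrap of $U$-processes (Arcones & Giné, 1994) with the functional delta method. Beare & Kaji (2026) follow the analogous route for P–P plots of i.i.d. data. ROC curves of independent scores were treated by Hsieh & Turnbull (1996) and Bertail et al. (2008), and bootstrapped $U$-quantiles by Helmers & Hušková (1994). Fogliato et al. (2023) study fixed thresholds when the number of identities grows.

The devices we combine are classical. The splitting into linear and quadratic terms, and the moment count for the latter, go back to von Mises (1947) and Hoeffding (1948). Csörgő & Nasari (2012) analyze bootstrapped $U$-statistics by conditioning on the resampling weights. Jin et al. (2001) expand a resampled estimator around the true parameter. Using monotonicity in place of uniform estimates is the idea of Ghosh (1971), and rounding to a grid is Le Cam's (see van der Vaart, 1998, §5.7). Reading coverage as uniformity of a bootstrap $p$-value is standard; see Beran (1987) and Bücher & Kojadinovic (2019).

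**Contributions.** We *(i)* replace the five stages by one expansion and a count of replicates. No limit theorem for $U$-statistics, quantiles or empirical processes is used. Neither the law of the empirical ROC curve nor the convergence of bootstrap quantiles is needed. The proof *(ii)* dispenses with the global slope bound, the second derivative and the tail condition assumed in CC, and it covers their fairness metrics. We also *(iii)* show that two conditions left implicit in CC must be part of the statement.

**Organization of the paper.** Section 2 defines the interval, Section 3 states the results, and Section 4 presents the counterexamples. Appendix A compares our hypotheses with those of CC. The proof of the main theorem is in B.1–B.3.

## 2 Background and Preliminaries

We write $\nu f=\int f\,d\nu$. The pseudo-inverse of a cumulative distribution function (cdf) $H$ is $H^{-1}(u)=\inf\{t:H(t)\ge u\}$, and $\Phi$ is the standard normal cdf. The symbols $\mathbb P$, $\mathbb E$, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to the **joint** law of the data and the resampling. Probability given the data is denoted by $\mathbb P^*$.

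### 2.1 Similarity Scoring - Error Rates as Quadratic Forms

There are $K\ge2$ identities, with known weights $p_k>0$. We observe $K$ independent samples
$$X^{(k)}_1,\dots,X^{(k)}_{n_k}\overset{i.i.d.}{\sim}F_k,\qquad n=\sum_kn_k,\qquad n_k/n\to\lambda_k>0.$$
The similarity $s(x,x')\in\mathbb R\cup\{+\infty\}$ is measurable and symmetric. Put $f_t(x,x')=\mathbb I\{s(x,x')\le t\}$.

Let $(c_{kl})$ be a symmetric array of nonnegative numbers with sum one. The associated *rate* maps a tuple of distributions $\mu=(\mu_1,\dots,\mu_K)$ to the nondecreasing function
$$M_\mu(t)=\sum_{k,l}c_{kl}\,(\mu_k\otimes\mu_l)f_t .$$
We drop the subscript when $\mu=F=(F_1,\dots,F_K)$. The two main examples are
$$G=\mathrm{FRR}\quad\big(c_{kl}\propto p_kp_l\,\mathbb I\{k=l\}\big),\qquad H=1-\mathrm{FAR}\quad\big(c_{kl}\propto p_kp_l\,\mathbb I\{k\ne l\}\big).$$
Fix $\alpha\in(0,1)$ and set
$$\tau=1-\alpha,\qquad q=H^{-1}(\tau),\qquad \theta=\mathrm{ROC}(\alpha)=G(q).$$

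### 2.2 ROC Analysis - The Recentered Bootstrap Interval

Let $\hat F_k$ be the empirical distribution of the $k$-th sample. A bootstrap sample consists of $n_k$ independent draws from $\hat F_k$ for each $k$, with empirical distribution $F^*_k$. The empirical and bootstrap thresholds are $\hat q=H_{\hat F}^{-1}(\tau)$ and $q^*=H_{F^*}^{-1}(\tau)$.

The $V$-statistic $G_{\hat F}$ averages $f_t$ over all index pairs $(i,j)$ within each identity. Averaging over $i\ne j$ instead gives the $U$-statistic $\widehat{\mathrm{FRR}}_n$, or $\widehat{\mathrm{FRR}}{}^*_n$ on the bootstrap sample. The *recentered replicate* of CC is
$$\theta^*=\underbrace{\widehat{\mathrm{FRR}}_n(\hat q)}_{\widehat{\mathrm{ROC}}_n(\alpha)}+\underbrace{\widehat{\mathrm{FRR}}{}^*_n(q^*)}_{\widehat{\mathrm{ROC}}{}^*_n(\alpha)}-\underbrace{G_{\hat F}(\hat q)}_{\widetilde{\mathrm{ROC}}_n(\alpha)} .$$
Draw $B$ replicates $\theta_1^*,\dots,\theta_B^*$, independently given the data. For $\alpha_{CI}\in(0,1)$, put $\beta=\alpha_{CI}/2$. The endpoints $\ell_{n,B}$ and $u_{n,B}$ of the interval are the values at $\beta$ and $1-\beta$ of the pseudo-inverse of the replicates' empirical cdf. This is Algorithm 2 of CC; the upper level $(1-\alpha_{CI})/2$ in their Section 3.2 is a misprint.

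## 3 Similarity Scoring Metrics - Establishing Coverage

### 3.1 A Single Replicate - Linearization Result

In a sample of size $m$, the diagonal makes up a fraction $1/m$ of the index pairs. Removing it changes the average of a $[0,1]$-valued kernel by at most $1/m$. Applying this to the data and to the bootstrap sample gives
$$|\theta^*-G_{F^*}(q^*)|\le 2/\min_kn_k. \tag{1}$$
The empirical ROC curve has thus dropped out, and only $G_{F^*}(q^*)$ remains to be studied. We compare it directly with the true value.

For a rate $M$ with array $(c_{kl})$, define
$$\psi^M_k(x)=2\sum_lc_{kl}\int f_q(x,x')\,F_l(dx'),\qquad L_n^M=\sqrt n\sum_k(F_k^*-F_k)\psi^M_k .$$
The functions $\psi_k^M$ are bounded and nonrandom.

**Lemma 1** (Deterministic thresholds). *For every rate $M$, we have $L_n^M=O_{\mathbb P}(1)$. If $(t_n)$ is nonrandom and $M(t_n)\to M(q)$, then*
$$\sqrt n\,\{M_{F^*}(t_n)-M(t_n)\}=L_n^M+o_{\mathbb P}(1).$$

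**Proposition 1** (Estimated threshold). *Let $H$ be a continuous cdf. Let $M$ be a rate such that $M\circ H^{-1}$ has a finite derivative $\rho_M$ at $\tau$. Then*
$$\sqrt n\,\{M_{F^*}(q^*)-M(q)\}=L_n^M-\rho_ML_n^H+o_{\mathbb P}(1).$$

The proofs are in B.1 and B.2.

### 3.2 Counting the Replicates - Confidence Intervals

Let $N^{\le}$ and $N^{<}$ be the fractions of the $B$ replicates with $\theta_b^*\le\theta$ and $\theta_b^*<\theta$. By the definition of the pseudo-inverse,
$$\ell_{n,B}\le\theta\le u_{n,B}\iff N^{\le}\ge\beta\ \text{ and }\ N^{<}<1-\beta. \tag{2}$$
It is therefore enough to show that both fractions converge jointly in law to the same uniform variable.

When the ROC curve is differentiable at $\alpha$, we have $\rho_G=-\mathrm{ROC}'(\alpha)$, and we put
$$\psi_k=\psi_k^G-\rho_G\psi_k^H,\qquad \sigma^2=\sum_k\lambda_k^{-1}\operatorname{Var}_{F_k}(\psi_k). \tag{3}$$

**Theorem 1** (Coverage). *Let $\alpha,\alpha_{CI}\in(0,1)$. Suppose that $H$ is a continuous cdf, that the ROC curve is differentiable at $\alpha$, and that $\sigma>0$. Then*
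$$\mathbb P\{\ell_{n,B}\le\mathrm{ROC}(\alpha)\le u_{n,B}\}\to1-\alpha_{CI}$$
*as $n$ and $B$ tend to infinity, at arbitrary relative rates.*

The proof is in B.3. The first two hypotheses follow from those of CC when their densities are read as derivatives. The third makes their non-degeneracy requirement precise (see Appendix A).

**Fairness metrics.** The FRR of a group of identities is a rate, and so is one minus its FAR. Each fairness metric of CC therefore has the form $\varphi(\Theta(F))$, where
$$\Theta(\mu)=\big(M^j_\mu(H_\mu^{-1}(\tau))\big)_{j\le J}$$
for some rates $M^1,\dots,M^J$. Its recentered replicate is $\varphi(\hat\Theta)+\varphi(\hat\Theta^*)-\varphi(\Theta(\hat F))$. Here $\hat\Theta$ and $\hat\Theta^*$ are the $U$-statistic versions of $\Theta(\hat F)$ and $\Theta(F^*)$, and $\varphi$ is given an arbitrary value where it is undefined.

**Corollary 1** (Fairness). *Let $H$ be a continuous cdf. Suppose that each $M^j\circ H^{-1}$ is differentiable at $\tau$ and that $\varphi$ is differentiable at $\Theta(F)$. Compute $\sigma^2$ as in (3), with*
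$$\psi_k=\sum_j\partial_j\varphi(\Theta(F))\,\big(\psi_k^{M^j}-\rho_{M^j}\psi^H_k\big).$$
*If $\sigma>0$, the recentered interval covers $\varphi(\Theta(F))$ with probability tending to $1-\alpha_{CI}$.*

The proof is in B.4. CC also rely on differentiability of $\varphi$. It holds for their four metrics when the group error rates are positive, pairwise distinct and different from their geometric mean.

## 4 Counterexamples - Role of the Hypotheses

The bootstrap is known to be unreliable for degenerate $U$-statistics (see Arcones & Giné, 1992) and for nondifferentiable functionals (Dümbgen, 1993). Both failures can occur under the assumptions printed in CC.

Take $K=2$, $p_1=p_2=1/2$, $n_1=n_2=m$, and $s(x,x')=\max(x,x')$ on $[0,1]$. Identifying distributions with their cdfs, we have
$$H_\mu=\mu_1\mu_2,\qquad G_\mu=(\mu_1^2+\mu_2^2)/2.$$
In both examples below, $H(t)=t$ and $G$ has a density bounded by $2$. Assumptions 1–2 of CC therefore hold, with densities in the Lebesgue sense. Both error rates are non-degenerate $U$-statistics at $q$.

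**Example 1** (Zero variance). Let $F_1(t)=F_2(t)=\sqrt t$ and $\tau=49/64$. The ROC curve is linear and $\sigma=0$. For $m=6,10,14,\dots$, the coverage is **exactly zero**, for every $B$ and $\alpha_{CI}$.

**Example 2** (A corner). Modify these cdfs on $[1/9,4/9]$ by setting
$$(F_1(t),F_2(t))=\begin{cases}(1/3,\ 3t),&1/9\le t\le2/9,\\ (3t/2,\ 2/3),&2/9\le t\le4/9,\end{cases}$$
and take $\tau=2/9$. The coverage converges to
$$1-2\beta+\beta\log\beta-(1-\beta)\log(1-\beta),$$
which is about $0.882$ at the nominal level $0.95$.

Both claims are proved in B.5.

## 5 Conclusion

Up to an error of order $1/n$, the recentered bootstrap interval is a percentile interval for a plug-in functional. Its coverage follows from one expansion of that functional under the joint law of the data and the resampling. Second moments handle the dependence between pairs, and monotonicity handles the estimated threshold. The same argument applies to fairness metrics. Neither differentiability at the operating point nor positivity of the variance can be removed from the statement.

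## A Further Remarks

**Smoothness.** Assumption 1 of CC gives $H$ and $G$ densities $h$ and $g$, with $(g/h)\circ H^{-1}$ bounded. Assumption 2 adds $h>0$, a second derivative for $H$, and a tail condition. In particular, $H$ is a continuous cdf.

CC evaluate these densities pointwise and call their ratio the slope of the ROC curve, so we read them as derivatives. Since $H'(q)>0$, we have $H(t)<\tau<H(t')$ whenever $t<q<t'$. Hence $t_u=H^{-1}(u)\to q$ as $u\to\tau$, and
$$\frac{G(t_u)-G(q)}{u-\tau}=\frac{G(t_u)-G(q)}{H(t_u)-H(q)}\longrightarrow\frac{g(q)}{h(q)}.$$
So the ROC curve is differentiable at $\alpha$. If the densities are defined only almost everywhere, the curve is still differentiable at almost every $\alpha$, because it is monotone. Example 2 shows that coverage can fail at the remaining points.

**Non-degeneracy.** The proof in CC invokes non-degeneracy of the $U$-statistics, although their assumptions do not list it. If this means that the empirical FAR and FRR at $q$ have a nonsingular limiting covariance matrix, then it implies $\sigma>0$. Non-degeneracy of each rate separately is not enough, by Example 1.

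## B Technical Details

Besides the strong law of large numbers, we use the following case of Lindeberg's theorem (van der Vaart, 1998, Proposition 2.27 and Lemma 2.11).

**(CLT)** *Let $T_n$ be a finite sum of independent centered variables, each bounded in absolute value by a constant $a_n\to0$. If $\operatorname{Var}T_n\to\sigma^2>0$, then $\sup_v|\mathbb P\{T_n\le v\}-\Phi(v/\sigma)|\to0$.*

We realize the samples as initial segments of $K$ infinite i.i.d. sequences. This does not affect coverage probabilities.

### B.1 Proof of Lemma 1 - Two Second Moments

Let $w_{ki}$ be the number of times index $i$ is drawn when resampling identity $k$. These weights are independent of the data, and $\sum_iw_{ki}=n_k$. Hence
$$\Delta_k:=F_k^*-F_k=\frac1{n_k}\sum_iw_{ki}\big(\delta_{X_i^{(k)}}-F_k\big).$$
Each weight is $\mathrm{Binomial}(n_k,1/n_k)$. Its factorial moments are at most $1$, so $\mathbb Ew_{ki}^2\le2$ and $\mathbb Ew_{ki}^4\le15$.

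By bilinearity and symmetry,
$$\sqrt n\{M_{F^*}(t)-M(t)\}-L_n^M=\sqrt n\sum_{k,l}c_{kl}\Big[2(\Delta_k\otimes F_l)(f_t-f_q)+(\Delta_k\otimes\Delta_l)f_t\Big]. \tag{4}$$

*Linear terms.* For bounded $\phi$, the variables $\phi(X_i^{(k)})-F_k\phi$ are centered, mutually independent, and independent of the weights. Therefore
$$\mathbb E(\Delta_k\phi)^2\le 2F_k(\phi^2)/n_k.$$
Taking $\phi=\psi_k^M$ gives $L_n^M=O_{\mathbb P}(1)$.

Now take $\phi(x)=\int(f_t-f_q)(x,x')F_l(dx')$. Since $|\phi|\le1$ and $f_t-f_q$ has constant sign,
$$c_{kl}F_k(\phi^2)\le c_{kl}(F_k\otimes F_l)|f_t-f_q|\le|M(t)-M(q)|.$$
So at $t=t_n$ the contribution of the linear terms to (4) tends to zero in $L^2$.

*Quadratic terms.* Put $r(x,x')=\big((\delta_x-F_k)\otimes(\delta_{x'}-F_l)\big)f_t$, so that
$$(\Delta_k\otimes\Delta_l)f_t=\frac1{n_kn_l}\sum_{i,j}w_{ki}w_{lj}\,r\big(X_i^{(k)},X_j^{(l)}\big).$$
We have $|r|\le2$. Moreover, $r$ integrates to zero in $x$ under $F_k$ and in $x'$ under $F_l$.

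Square the sum and take expectations. Each term involves four observations, and it vanishes if one of them occurs only once. In the remaining terms the four observations coincide in pairs. There are at most $3n^2$ such terms, and each is at most $15\cdot4$ by Hölder's inequality. Thus, for every $t$,
$$\mathbb E\big[\sqrt n\,(\Delta_k\otimes\Delta_l)f_t\big]^2\le\frac{180\,n^3}{(n_kn_l)^2}\longrightarrow0 .$$
The right side of (4) at $t=t_n$ is therefore $o_{\mathbb P}(1)$. ∎

### B.2 Proof of Proposition 1 - Bracketing the Threshold

Let $t_n(x)=H^{-1}(\tau+x/\sqrt n)$, with $t_n(x)=q$ if the argument is outside $(0,1)$. Fix $x$. Continuity of $H$ gives $H(t_n(x))=\tau+x/\sqrt n$ for large $n$. Differentiability gives $M(t_n(x))=M(q)+\rho_Mx/\sqrt n+o(1/\sqrt n)$. By Lemma 1,
$$\sqrt n\{H_{F^*}(t_n(x))-\tau\}=L_n^H+x+o_{\mathbb P}(1), \tag{5}$$
$$\sqrt n\{M_{F^*}(t_n(x))-M(q)\}=L_n^M+\rho_Mx+o_{\mathbb P}(1). \tag{6}$$

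Fix $\varepsilon>0$. Both relations remain true when $x$ is replaced by a random $\xi_n=O_{\mathbb P}(1)$ with values in $\varepsilon\mathbb Z$. Indeed, if $R_n(x)$ is either remainder, then for all $\eta,C>0$,
$$\mathbb P\{|R_n(\xi_n)|>\eta\}\le\mathbb P\{|\xi_n|>C\}+\sum_{x\in\varepsilon\mathbb Z,\ |x|\le C}\mathbb P\{|R_n(x)|>\eta\}.$$
Let $n\to\infty$ and then $C\to\infty$.

Let $\xi_n^-$ and $\xi_n^+$ be the points of $\varepsilon\mathbb Z$ defined by
$$L_n^H+\xi_n^-\in[-2\varepsilon,-\varepsilon),\qquad L_n^H+\xi_n^+\in[\varepsilon,2\varepsilon).$$
They are $O_{\mathbb P}(1)$ because $L_n^H$ is. By (5), with probability tending to one,
$$H_{F^*}(t_n(\xi_n^-))<\tau<H_{F^*}(t_n(\xi_n^+)),\qquad\text{and so}\qquad t_n(\xi_n^-)\le q^*\le t_n(\xi_n^+).$$
Apply the nondecreasing function $M_{F^*}$ and use (6) at both ends:
$$\big|\sqrt n\{M_{F^*}(q^*)-M(q)\}-L_n^M+\rho_ML_n^H\big|\le2\rho_M\varepsilon+o_{\mathbb P}(1).$$
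Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### B.3 Proof of Theorem 1 - Coverage of the Interval

By (1) and Proposition 1 with $M=G$,
$$\sqrt n(\theta^*-\theta)=S_n+S_n^*+R_n,\qquad R_n=o_{\mathbb P}(1), \tag{7}$$
where
$$S_n=\sqrt n\sum_k(\hat F_k-F_k)\psi_k,\qquad S_n^*=\sqrt n\sum_k(F_k^*-\hat F_k)\psi_k.$$

*Step 1: the two sums.* The variable $S_n$ is a sum of independent centered terms of size $O(n^{-1/2})$, and its variance tends to $\sigma^2$. By (CLT), $U_n=\Phi(-S_n/\sigma)$ converges in law to a uniform variable $U$ on $[0,1]$.

Given the data, $S_n^*$ is also such a sum. Its variance $\sum_k(n/n_k)\operatorname{Var}_{\hat F_k}(\psi_k)$ tends to $\sigma^2$ almost surely, by the law of large numbers. By (CLT) again,
$$d_n:=\sup_v|\mathbb P^*\{S_n^*\le v\}-\Phi(v/\sigma)|\to0\quad\text{almost surely}.$$

*Step 2: one replicate.* Fix $\varepsilon>0$. On the event $\{|R_n|<\varepsilon\}$, (7) gives
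$$S_n^*\le-S_n-\varepsilon\ \Longrightarrow\ \theta^*<\theta\ \Longrightarrow\ \theta^*\le\theta\ \Longrightarrow\ S_n^*\le-S_n+\varepsilon.$$
Since $S_n$ depends only on the data, both $\mathbb P^*\{\theta^*<\theta\}$ and $\mathbb P^*\{\theta^*\le\theta\}$ differ from $U_n$ by at most
$$d_n+\varepsilon/\sigma+\mathbb P^*\{|R_n|\ge\varepsilon\}.$$
The last term has expectation $\mathbb P\{|R_n|\ge\varepsilon\}\to0$. As $\varepsilon$ is arbitrary, both probabilities equal $U_n+o_{\mathbb P}(1)$.

*Step 3: the count.* Given the data, $N^<$ and $N^\le$ have these two probabilities as their means, and their variances are at most $1/(4B)$. By Chebyshev's inequality, both equal $U_n+o_{\mathbb P}(1)$ as $n,B\to\infty$. So $(N^\le,N^<)$ converges in law to $(U,U)$. Since $U$ has no atoms, (2) shows that the coverage tends to
$$\mathbb P\{\beta\le U<1-\beta\}=1-\alpha_{CI}.\qquad∎$$

### B.4 Proof of Corollary 1 - Fairness Metrics

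The proofs in B.1 and B.2 also apply with all weights equal to $1$, that is, with $\hat F$ in place of $F^*$. So both $\Theta(\hat F)$ and $\Theta(F^*)$ are within $O_{\mathbb P}(n^{-1/2})$ of $\Theta(F)$. As in (1), they differ from $\hat\Theta$ and $\hat\Theta^*$ by $O(1/n)$.

Expanding $\varphi$ to first order at $\Theta(F)$ in each of its three terms, the recentered replicate equals
$$\varphi(\Theta(F))+\nabla\varphi(\Theta(F))\cdot\{\Theta(F^*)-\Theta(F)\}+o_{\mathbb P}(n^{-1/2}).$$
Proposition 1, applied to each coordinate, gives (7) with the stated functions $\psi_k$. Steps 1–3 then apply unchanged. ∎

### B.5 Proofs for the Counterexamples

In both examples,
$$\psi_k^G(x)=F_k(q)\,\mathbb I\{x\le q\},\qquad\psi_k^H(x)=F_{3-k}(q)\,\mathbb I\{x\le q\}.$$
These functions have positive variance under $F_k$, so each rate is non-degenerate.

**Example 1.** Here $G=H$, $\rho_G=1$ and $\psi_k=0$. Also $\theta=(7/8)^2$.

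Consider any dataset, original or resampled. Let $v_1,v_2$ be the fractions of its two samples lying at or below its own threshold, and let $\bar v$ be their mean. Then $v_1v_2\ge(7/8)^2$, so $\bar v\ge7/8$. The number $2m\bar v$ is an integer, while $7m/4\in\mathbb Z+\tfrac12$. Hence $\bar v\ge7/8+1/(4m)$.

The $V$-statistic estimate of $\theta$ from this dataset therefore satisfies
$$\frac{v_1^2+v_2^2}2\ge\bar v^2>\theta+\frac7{16m}.$$
It exceeds the $U$-statistic estimate by
$$\frac{v_1(1-v_1)+v_2(1-v_2)}{2(m-1)}\le\frac{1-\bar v}{m-1}\le\frac1{8(m-1)}.$$
The replicate $\theta^*$ is the bootstrap $V$-statistic estimate minus two such differences, one for each dataset. Thus every replicate satisfies
$$\theta^*>\theta+\frac7{16m}-\frac1{4(m-1)}>\theta,$$
and the interval never contains $\theta$. ∎

**Example 2.** At $q=2/9$, the function $G$ has left derivative $2$ and right derivative $1/2$. The argument of B.2 applies with $\rho_Mx$ replaced by the Lipschitz function $\min(2x,x/2)$.

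Put $Z_k=\sqrt n\{F_k^*(q)-F_k(q)\}$. Then $L_n^G=(Z_1+2Z_2)/3$ and $L_n^H=(2Z_1+Z_2)/3$, so
$$\sqrt n(\theta^*-\theta)=L_n^G+\min(-2L_n^H,-L_n^H/2)+o_{\mathbb P}(1)=\min(-Z_1,Z_2/2)+o_{\mathbb P}(1).$$

Put $\hat Z_k=\sqrt n\{\hat F_k(q)-F_k(q)\}$. As in Step 1, $\hat Z_k$ is asymptotically $\mathcal N(0,4/9)$, and so is $Z_k-\hat Z_k$ given the data. The variables $Z_1$ and $Z_2$ are independent given the data. Hence, almost surely and uniformly in $v$,
$$\mathbb P^*\{\min(-Z_1,Z_2/2)>v\}=\Phi\big(\tfrac32(-\hat Z_1-v)\big)\,\Phi\big(\tfrac32(\hat Z_2-2v)\big)+o(1).$$
Take $v=\pm\varepsilon$ and argue as in Steps 2–3. Both $1-N^\le$ and $1-N^<$ equal
$$\Phi(-3\hat Z_1/2)\,\Phi(3\hat Z_2/2)+o_{\mathbb P}(1).$$
This converges in law to the product of two independent uniform variables, whose cdf is $x-x\log x$. By (2), the coverage tends to the mass this law gives to $[\beta,1-\beta]$, which is the stated value. ∎
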